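# Adaptive Regenerative Cycles without a Common Recurrent State: Convergence and the Critical Stepsize Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regenerative algorithms for optimizing the average reward of a Markov chain estimate the gradient from cycles that begin and end at a marked state $i^*$. Campos-Náñez and Patek proved that the gradient still tends to zero when $i^*$ is replaced after each overlong cycle. Their theorem requires uniform irreducibility, aperiodicity, an observability condition, and stepsizes $a/(b+m)$. We remove aperiodicity and observability and prove their conjecture that all Robbins–Monro stepsizes are admissible. Our main result concerns unichain models, in which every state may have unbounded mean return time. If the estimate of the average reward stays bounded, which a one-line safeguard ensures, the method converges almost surely for all nonsummable stepsizes of order $O(m^{-2/3})$. The exponent is exact: for each exponent in $(1/2,2/3)$ we construct a seven-state model on which the method fails. Capping the cycle-length threshold restores all exponents above $1/2$, and the unichain hypothesis cannot be dropped.

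## 1 Introduction

The batch algorithm of Marbach and Tsitsiklis [12] updates the parameters of a Markov chain at each return to a fixed state $i^*$, which we call the *anchor*. Its analysis needs the mean return time to be bounded over all parameter values. The $i^*$-adaptation rule of Campos-Náñez and Patek [4, 5] is meant for problems in which no fixed anchor works well. Yet their convergence theorem assumes more than [12] does, since its hypotheses bound the mean return time of *every* state. This paper analyzes the rule when possibly no state has this property.

Consider a Markov chain on $S=\{1,\dots,N\}$ with transition matrix $P(\theta)=[p_{ij}(\theta)]$ and rewards $g_i(\theta)$, where $\theta\in\mathbb R^K$. Let $\bar{\mathcal P}$ be the closure of $\{P(\theta):\theta\in\mathbb R^K\}$.

**Assumption 1** *Every matrix in $\bar{\mathcal P}$ is unichain, that is, it has exactly one recurrent class.*

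**Assumption 2** *The functions $p_{ij}$ and $g_i$ are twice differentiable, and they are bounded together with their first two derivatives.*

**Assumption 3** *We have $\nabla p_{ij}=p_{ij}L_{ij}$ for bounded functions $L_{ij}$.*

Assumptions 2 and 3 are those of [5, 12]. Assumption 1 allows periodicity and transient states, and different matrices in $\bar{\mathcal P}$ may have disjoint recurrent classes. Writing $\pi(\theta)$ for the stationary distribution, we seek to maximize
$$\lambda(\theta)=\sum_i\pi_i(\theta)g_i(\theta).$$

Section 2 reviews earlier work and the gradient estimate. Section 3 explains the difficulty caused by unbounded return times, and Section 4 states the algorithm. Section 5 gives the convergence theorem and its converse. Section 6 discusses the hypotheses. The appendices contain the intermediate proofs and the counterexample.

## 2 Background

### 2.1 Literature Review

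Regenerative likelihood ratio optimization goes back to Glynn [9]. Marbach and Tsitsiklis [12] prove that $\nabla\lambda(\theta_m)\to0$ almost surely when the matrices in $\bar{\mathcal P}$ are aperiodic and share a known recurrent state.

The closest result to ours is Theorem 1 of [5]. It reaches the same conclusion for $i^*$-adaptation when all matrices in $\bar{\mathcal P}$ are irreducible and aperiodic, $\sup_{\theta,\,i\ne j}p_{ij}(\theta)<1$, and $\gamma_m=a/(b+m)$. Section 6 of [5] conjectures that the last condition can be replaced by $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$.

Other methods dispense with the anchor by changing the estimator. They use discounting at the price of bias [2], coupled simulations [16], or uniform mixing and drift conditions [6, 14]. Ganesh and Aggarwal [8] bound the regret of a batched natural actor-critic method on unichain models without a common recurrent state. Lee, Ryu and Aggarwal [11] give single-trajectory sample bounds for tabular methods on weakly communicating models. These results concern other algorithms and criteria, and they neither imply nor follow from ours. We know of no earlier convergence theorem for the regenerative method without a common recurrent state.

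### 2.2 The Batch Gradient Estimate from [12]

Fix $\theta$ and an estimate $\tilde\lambda$ of $\lambda(\theta)$. For a trajectory $i_0,i_1,\dots$, let
$$T(i)=\inf\{k\ge1:i_k=i\},\qquad \mu_i=1/\pi_i\in[1,\infty],\qquad Z_k=\sum_{l=1}^kL_{i_{l-1}i_l}.$$
The process $Z_k$ is a martingale with bounded increments. When $i_0=i$ and $T=T(i)$, the estimate of [12] can be written as
$$F=\sum_{k=0}^{T-1}\big[\nabla g_{i_k}+(g_{i_k}-\tilde\lambda)Z_k\big].\tag{1}$$
If $\mu_i<\infty$, the renewal-reward identity gives $E_i\sum_{k<T}(g_{i_k}-\tilde\lambda)=\mu_i(\lambda-\tilde\lambda)$. Differentiating term by term yields
$$E_iF=\mu_i\nabla\lambda+(\lambda-\tilde\lambda)\nabla\mu_i.\tag{2}$$
The locally uniform geometric tail in Lemma 1(a) below justifies the differentiation.

## 3 The Effect of Unbounded Return Times

Consider a walk on $\{1,\dots,N\}$ that moves up with probability $1/(1+e^{-\theta})$ and down otherwise, staying in place when a move is blocked. The two limiting matrices absorb at $1$ and at $N$. Assumption 1 holds, but $\sup_\theta\mu_i(\theta)=\infty$ for every $i$. Thus neither [5] nor [12] applies.

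In such models, the motion of $\theta$ can spoil the anchor infinitely often. Each replacement lengthens the cycles that the algorithm accepts, and longer cycles produce noisier updates.

A rough calculation, not used in the proofs, locates the limit of this feedback. Let $\gamma_m=m^{-\alpha}$. Gradient ascent on a bounded function can travel nearly $m^{(1-\alpha)/2}$ in $m$ steps, so it can spoil about that many anchors. Cycles of that length then become acceptable, which gives an effective stepsize $m^{(1-3\alpha)/2}$. Square summability of this sequence changes at $\alpha=2/3$.

## 4 The $i^*$-Adaptation Procedure

**Algorithm 1 (Campos-Náñez and Patek [5])** *Choose $\theta_0$, $\tilde\lambda_0$, $i_0^*$, $\eta>0$, an integer $\tau_0\ge1$, and deterministic stepsizes $\gamma_m\ge0$. At iteration $m$, let $n_m$ be the number of cycles broken so far and set $\tau_m=\tau_0+n_m$. Run the chain under $\theta_m$ from $i_m^*$ until it returns there or has made $\tau_m$ transitions. Let $\hat T_m$ be the number of transitions made.*

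1. **(Broken Cycle)** *If the chain has not returned, take its current state as $i_{m+1}^*$, and leave $\theta$ and $\tilde\lambda$ unchanged.*
2. **(Complete Cycle)** *Otherwise keep the anchor and, with $F$ given by Eqn. (1), set*
$$\theta_{m+1}=\theta_m+\gamma_mF,\qquad \tilde\lambda_{m+1}=\tilde\lambda_m+\eta\gamma_m\sum_{k<\hat T_m}\big(g_{i_k}(\theta_m)-\tilde\lambda_m\big).$$

If $\eta\gamma_m\hat T_m\le1$, then $\tilde\lambda_{m+1}$ is a convex combination of $\tilde\lambda_m$ and observed rewards. We call such an update *convex*. We also consider two optional changes, neither of which requires knowledge of the model.

- The **guard** replaces $\eta\gamma_m$ by $\min\{\eta\gamma_m,1/\hat T_m\}$, making every update convex.
- The **cap** sets $\tau_m=\tau_0+\min\{n_m,\lfloor\log^2(m+1)\rfloor\}$.

Unless we say otherwise, the cap is absent and statements hold with or without the guard.

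## 5 Main Result

We say that a run *succeeds* if $\nabla\lambda(\theta_m)\to0$, the sequences $\lambda(\theta_m)$ and $\tilde\lambda_m$ converge to a common limit, and
$$\sum_m\gamma_m\hat T_m\|\nabla\lambda(\theta_m)\|^2<\infty.\tag{3}$$

**Theorem 1** *Let Assumptions 1–3 hold, and let $\sum_m\gamma_m=\infty$.*

*(a) Suppose $\gamma_m=O(m^{-2/3})$. Then Algorithm 1 succeeds almost surely on the event $\{\sup_m|\tilde\lambda_m|<\infty\}$. This event is certain if the guard is used or if $\limsup_m\eta m\gamma_m<1$. Without the guard, if $\gamma_m\le\epsilon(m+1)^{-2/3}$ with $\epsilon\le1$, the event has probability at least $1-Ce^{-c/\epsilon}$, where $c,C>0$ do not depend on the stepsizes.*

*(b) Suppose $\gamma_m=O(m^{-\alpha})$ for some $\alpha>1/2$. Then the capped algorithm succeeds almost surely.*

*(c) Suppose every matrix in $\bar{\mathcal P}$ is irreducible and $\sum_m\gamma_m^2<\infty$. Then Algorithm 1 succeeds almost surely.*

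The stepsizes need not be monotone. Part (c) contains Theorem 1 of [5] and proves the conjecture made there. The next theorem, proved in Appendix B, shows that the exponent in part (a) is exact.

**Theorem 2** *Fix $\alpha\in(1/2,2/3)$, $a>0$, $\eta>0$ and $\tau_0$, and let $\gamma_m=a/(b+m)^\alpha$. For every sufficiently large $b$, there are an infinitely differentiable model satisfying Assumptions 1–3, with $N=7$ and $K=2$, and an initial condition with the following property. With probability at least $0.9$, every update is convex and $\limsup_m\|\nabla\lambda(\theta_m)\|\ge1$.*

Thus, among the exponents $\alpha\in(1/2,1]$, the guarded algorithm converges almost surely for all models and all $a,b>0$ **if and only if $\alpha\ge2/3$**.

The rest of this section derives Theorem 1 from three intermediate results, which are proved in Appendix A.

Fix $B\ge\max\{|\tilde\lambda_0|,\sup_{i,\theta}|g_i(\theta)|\}$ and let $\zeta_B=\inf\{m:|\tilde\lambda_m|>B\}$. Positive constants $c,C$ may change from line to line. They depend only on $B,\eta,\tau_0,N,K$, the bounds in Assumptions 2 and 3, an upper bound on $\sum\gamma_m^2$, and a compact set of unichain matrices containing $\bar{\mathcal P}$.

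Let $E_m$ denote expectation given the history before cycle $m$, and let $p_m$ be the conditional probability that this cycle is broken. Put
$$r_m=(\theta_m,\tilde\lambda_m),\qquad d_m=\lambda(\theta_m)-\tilde\lambda_m,\qquad W_m=\big(\|\nabla\lambda(\theta_m)\|^2+d_m^2\big)^{1/2},$$
$$\nu_m=\min\{\mu_{i_m^*}(\theta_m),\,2N\tau_m\}.$$
Appendix A.1 shows that $\lambda$ has bounded first and second derivatives. In particular, $W_m\le C$ for $m<\zeta_B$.

We use three standard facts [10, 15], each valid almost surely.

- **(M1)** If $Y_m,a_m,b_m\ge0$ are adapted and $E_mY_{m+1}\le Y_m-a_m+b_m$, then $Y_m$ converges and $\sum a_m<\infty$ on $\{\sum b_m<\infty\}$.
- **(M2)** A square-integrable martingale converges where the conditional variances of its increments are summable.
- **(M3)** A nonnegative adapted series converges where the series of its one-step conditional means converges. The converse holds if the terms are uniformly bounded.

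The first result describes a single cycle. Its last part says that breaking a cycle at a rare anchor has a fair chance of producing a common anchor.

**Lemma 1** *There are constants $\delta>0$ and $\rho\in(0,1)$ such that, for all $\theta$, all $i,j\in S$ and all integers $t\ge0$:*

*(a) $P_j(T(i)>t)\le2e^{-ct/\mu_i}$;*

*(b) if $\mu_i\ge2N$, then $P_i(T(i)>t)\ge ce^{-2Nt/\mu_i}$;*

*(c) if $\pi_i\le\delta$, then $P_i(T(i)>t)\le C\rho^t+CP_i(T(i)>t,\ \pi_{i_t}\ge2\delta)$.*

The second result bounds the number of broken cycles by the accumulated gradient and tracking error.

**Proposition 1** *With or without the cap, there is a random variable $\Xi\ge0$ with $Ee^\Xi\le C$ such that, for every finite $m\le\zeta_B$,*
$$n_m\le C\Big(\Xi+\log(m+2)+\sum_{k<m}\gamma_kW_k\Big).\tag{4}$$

The third replaces the region-by-region arguments of [5, 12] with one Lyapunov function.

**Proposition 2** *There are a function $V$ with $|V|\le C$ and a constant $\epsilon_0>0$ such that the following holds, with or without the cap. Define*
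$$e_m=\begin{cases}\min\{\gamma_m\nu_m^{3/2},\ \gamma_m\nu_m^2(\gamma_m+p_m)\},&\gamma_m\nu_m^2\le\epsilon_0,\\ \gamma_m\nu_m^{3/2},&\text{otherwise.}\end{cases}$$
*Whenever $|\tilde\lambda_m|\le B$,*
$$E_mV(r_{m+1})-V(r_m)\ge c\gamma_m\nu_mW_m^2-Ce_m.\tag{5}$$
*Moreover, the run succeeds almost surely on $\{\zeta_B=\infty,\ \sum_me_m<\infty\}$.*

Since $B$ can be any large integer, it remains to prove that $\sum e_m<\infty$ on $\{\zeta_B=\infty\}$ and to verify the claims about boundedness of $\tilde\lambda_m$.

**Proof of Theorem 1(a).** Let $\gamma_m\le A(m+1)^{-2/3}$, and allow constants to depend on $A$. By Eqn. (4), there is a deterministic $A'$ such that $\tau_m\le A'm^{1/3}$ eventually, almost surely on $\{\zeta_B=\infty\}$. Choose a small $\varepsilon>0$, then any sufficiently large $m_0$, and set
$$\zeta=\inf\{m\ge m_0:m\ge\zeta_B\text{ or }\tau_m>A'm^{1/3}\}.$$
We claim that, for $m_0\le m<\zeta$,
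$$e_m\le Cm^{-4/3}+C\varepsilon\big(m^{-4/3}\tau_m^2+m^{-1/3}\tau_mp_m\big),\tag{6}$$
with $C$ independent of $\varepsilon$ and $m_0$.

Suppose first that $p_m\le m^{-1/12}$. Lemma 1(b) gives
$$\nu_m\le2N+C\tau_m/\log m\le2N+\varepsilon\tau_m.$$
Hence $\gamma_m\nu_m^2\le\epsilon_0$ and $e_m\le C\gamma_m(1+\varepsilon^2\tau_m^2)(\gamma_m+p_m)$. This gives Eqn. (6), because $1\le\tau_m\le A'm^{1/3}$. If instead $p_m>m^{-1/12}$, then
$$e_m\le C\gamma_m\tau_m^{3/2}m^{1/12}p_m\le Cm^{-5/12}\tau_mp_m,$$
and Eqn. (6) holds again.

For an integer $M>m_0$, let
$$\mathcal R=\sum_{m_0\le m<\zeta\wedge M}e_m,\qquad \mathcal E=\sum_{m_0\le m<\zeta\wedge M}\gamma_mW_m^2,\qquad \bar\tau_k=\tau_{k\wedge\zeta\wedge M}\mathbf 1_{\{m_0\le\zeta_B\}}.$$
Both sums are bounded random variables. Summing Eqn. (5) gives $E\mathcal E\le C+CE\mathcal R$.

Next, sum Eqn. (6) using $\tau_mp_m\le E_m[\tau_{m+1}^2-\tau_m^2]$ and $m^{-1/3}\le C\sum_{k>m}k^{-4/3}$. After exchanging the order of summation, we obtain
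$$E\mathcal R\le C+C\varepsilon\,E\sum_{k\ge m_0}k^{-4/3}\bar\tau_k^2.\tag{7}$$

We close these estimates with a weighted Hardy inequality. For any $w_m\ge0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{1\le m<k}\gamma_mw_m\Big)^2\le6Ak^{1/6}\sum_{1\le m<k}\gamma_mm^{1/6}w_m^2.$$
Since $\sum_{k>m}k^{-7/6}\le6m^{-1/6}$, it follows that
$$\sum_kk^{-4/3}\Big(\sum_{1\le m<k}\gamma_mw_m\Big)^2\le36A\sum_m\gamma_mw_m^2.$$
Substitute Eqn. (4) into Eqn. (7) and apply this inequality with $w_m=W_m\mathbf 1_{\{m_0\le m<\zeta\wedge M\}}$. The result is
$$E\mathcal R\le C(m_0)+C\varepsilon E\mathcal E\le C'(m_0)+C\varepsilon E\mathcal R.$$
Taking $C\varepsilon\le1/2$ bounds $E\mathcal R$ uniformly in $M$. Thus $\sum e_m<\infty$ almost surely on $\{\zeta=\infty\}$. As $m_0$ increases, these events exhaust $\{\zeta_B=\infty\}$ up to a null set.

We turn to boundedness. With the guard, all updates are convex. If $\limsup\eta m\gamma_m<1$, all but finitely many are convex, since $\tau_m\le\tau_0+m$. Finally, if $\gamma_m\le\epsilon(m+1)^{-2/3}$, then Eqn. (4) gives $\eta\gamma_m\tau_m\le C\epsilon(1+\Xi)$ for $m\le\zeta_B$. When this bound is at most one, convexity forces $\zeta_B=\infty$. Markov's inequality for $e^\Xi$ gives the stated probability. ■

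**Proof of Theorem 1(b).** We may assume $\alpha<1$. The cap makes $\gamma_m\tau_m^2\to0$. Hence $\tilde\lambda_m$ is bounded, and eventually $e_m\le C\gamma_m(\gamma_m+p_m)\log^4m$.

On $\{\zeta_B=\infty\}$, Eqn. (4) gives $n_m=O(m^{1-\alpha})$. The indices $2^j\le m<2^{j+1}$ therefore contribute $O(j^42^{j(1-2\alpha)})$ to $\sum_m\gamma_m(n_{m+1}-n_m)\log^4m$. This series converges and has bounded terms. By (M3), $\sum\gamma_mp_m\log^4m<\infty$, so $\sum e_m<\infty$. ■

**Proof of Theorem 1(c).** Compactness bounds all the $\mu_i(\theta)$, and we let constants depend on this bound. Lemma 1(a) gives $E\sum\gamma_m^2\hat T_m^2<\infty$. The updates are therefore eventually convex, and $\tilde\lambda_m$ is bounded. For large $m$ we have $e_m\le C(\gamma_m^2+p_m^2)$. Finally,
$$E\sum_mp_m^2\le E\sum_m2e^{-c\tau_m}(\tau_{m+1}-\tau_m)\le\sum_{k\ge1}2e^{-ck}<\infty.\qquad■$$

## 6 Discussion and Conclusions

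Theorem 1 shows that $i^*$-adaptation works on models with no uniformly recurrent state. It also gives a rate per simulated transition, with discarded cycles included. Suppose the stepsizes are nonincreasing. Transition $k$ belongs to a cycle of index at most $k$. By Eqn. (3), the smallest squared gradient encountered in the first $t$ transitions of a successful run is therefore $O(1/\sum_{k<t}\gamma_k)$. For $\gamma_m\asymp m^{-2/3}$ this is $O(t^{-1/3})$. With the cap it can be made $O(t^{-1/2+\epsilon})$ for any $\epsilon>0$.

A single multichain matrix in $\bar{\mathcal P}$ can invalidate parts (a) and (b). Take two states with
$$p_{12}=p_{21}=\frac1{1+e^\theta},\qquad g_1=\arctan\theta,\qquad g_2=\sin\theta.$$
The identity is the only matrix in $\bar{\mathcal P}$ that is not unichain, and $\lambda=(g_1+g_2)/2$. Start at state 1 with $\theta_0=0$ and $\gamma_m=(m+1)^{-3/4}$. While the chain stays there,
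$$\theta_{m+1}=\theta_m+\frac{\gamma_m}{1+\theta_m^2},\qquad\text{so}\qquad\theta_m+\frac{\theta_m^3}3\ge\sum_{k<m}\gamma_k.$$
The escape probabilities along this sequence are summable, so with positive probability the chain never leaves. On that event $\tilde\lambda_m$ is bounded and $\theta_m\to\infty$ with vanishing increments. Hence $\limsup_m\lambda'(\theta_m)=1/2$.

Two limitations remain. We do not assert that $\theta_m$ itself converges, since it may tend to infinity. We also have not decided whether, in part (a), large stepsizes can actually make $\tilde\lambda_m$ unbounded when the guard is absent.

## A Proofs of the Intermediate Results

### A.1 Proof of Lemma 1

For unichain $P$, the matrix $I-P+\mathbf 1\mathbf 1^\top/N$ is invertible. Indeed, multiplying by $\pi$ shows that a vector in its kernel has coordinate sum zero. The vector is then harmonic, hence constant, hence zero.

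By compactness, the inverse $\Omega$ is uniformly bounded. Since $\pi=\mathbf 1^\top\Omega/N$, both $\pi(\theta)$ and $\lambda(\theta)$ have bounded first and second derivatives. Also, $v=\Omega f$ solves the Poisson equation
$$v-Pv=f-(\pi f)\mathbf 1,\qquad\|v\|_\infty\le C\|f\|_\infty.\tag{8}$$
Take $f=\mathbf 1_{\{i\}}$. Optional stopping gives, for every bounded stopping time $J$,
$$\Big|E_j\sum_{k<J}\mathbf 1_{\{i_k=i\}}-\pi_iE_jJ\Big|\le C.\tag{9}$$

*(a)* Taking $J=T(i)\wedge t$ and letting $t\to\infty$ gives $E_jT(i)\le C\mu_i$. Apply Markov's inequality on successive time intervals of length $\lceil2C\mu_i\rceil$.

For the other two parts, choose a state $s$ with $\pi_s\ge1/N$. An excursion from $s$ makes $\pi_j/\pi_s$ visits to $j$ on average, so it meets $j$ with probability at most $N\pi_j$.

*(b)* By Eqn. (9) and part (a), the expected number of visits to $i$ before $T(s)$, starting from $i$, is at most $C$. This expectation equals $1/P_i(T(s)<T(i))$. After reaching $s$, the next $t$ excursions avoid $i$ with probability at least $(1-N\pi_i)^t\ge e^{-2Nt\pi_i}$.

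*(c)* By part (a), there is a constant $\rho<1$ with $P_j(T(s)>t)\le2\rho^t$. Choose $\delta>0$ so that $\rho_1:=1-2N^2\delta>\rho$. Put
$$G=P_i(T(i)>t,\ \pi_{i_t}\ge2\delta),\qquad u_k=P_i(T(i)>k,\ i_k=s).$$
An excursion from $s$ stays in $\{j:\pi_j\ge2\delta\}$ with probability at least $\rho_1$, and this set excludes $i$. Thus $G\ge u_k\rho_1^{t-k}$ for $k\le t$. Decomposing at the last visit to $s$ gives
$$P_i(T(i)>t)\le2\rho^t+2\sum_{k=1}^tu_k\rho^{t-k}\le2\rho^t+\frac{2G}{1-\rho/\rho_1}.\qquad■$$

### A.2 Moments of an Update

The Markov chain tree theorem [1] states that $\pi_i=w_i/\sum_jw_j$ for a unichain matrix. Here $w_i$ is the sum, over spanning trees directed toward $i$, of the product of the transition probabilities on the edges. Assumption 3 gives $\|\nabla w_i\|\le Cw_i$. Hence
$$\|\nabla\log\mu_i\|\le C\qquad\text{whenever }\mu_i<\infty.\tag{10}$$
This is an infinitesimal form of O'Cinneide's perturbation bound [13].

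Let $u_m=\nabla\log\mu_{i_m^*}(\theta_m)$, with $u_m=0$ for a transient anchor. Define
$$\Delta_m=r_{m+1}-r_m,\qquad h_m=\big(\nabla\lambda(\theta_m)+d_mu_m,\ \eta d_m\big).$$

**Lemma 2** *If $|\tilde\lambda_m|\le B$, then*
$$E_m\|\Delta_m\|^2\le C\gamma_m^2(\nu_m^2+d_m^2\nu_m^3),\tag{11}$$
$$\|E_m\Delta_m-\gamma_m\nu_mh_m\|\le C\big(\gamma_m\nu_m^{3/2}\sqrt{p_m}+\gamma_m^2\nu_m^2\big).\tag{12}$$

**Proof:** Drop the index $m$, and write $T$ and $\mu$ for the anchor's return time and its mean. The guard can only reduce $\|\Delta\|$. It changes $\Delta$ by at most $C\gamma\hat T\mathbf 1_{\{\eta\gamma\hat T>1\}}\le C\gamma^2\hat T^2$, which has mean at most $C\gamma^2\nu^2$ by Lemma 1(a). We may therefore ignore it.

For a stopping time $J\ge1$ with $EJ^4<\infty$, let $F_J$ be the sum in Eqn. (1) over $k<J$, and put $H_J=(F_J,\ \eta\sum_{k<J}(g_{i_k}-\tilde\lambda))$. Let $v$ solve Eqn. (8) for $f=g$, and put $D_{k+1}=v(i_{k+1})-Pv(i_k)$. Summation by parts gives
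$$F_J=\sum_{k<J}\nabla g_{i_k}+\sum_{l=1}^{J-1}L_{i_{l-1}i_l}\big(v(i_l)-v(i_J)\big)+\sum_{k<J}D_{k+1}Z_k+d\sum_{k<J}Z_k.$$

Let $Z^*=\max_{k\le J}\|Z_k\|$. The Burkholder–Davis–Gundy inequality gives $E(Z^*)^4\le CEJ^2$. The first two sums have norm at most $CJ$. The third is a stopped martingale with second moment at most $CE[J(Z^*)^2]$. The fourth has norm at most $|d|JZ^*$. By Cauchy–Schwarz,
$$E\|H_J\|^2\le CEJ^2+Cd^2(EJ^4\,EJ^2)^{1/2}.\tag{13}$$
Since $\|\Delta\|\le\gamma\|H_{\hat T}\|$ and $E\hat T^4\le C\nu^4$, this proves Eqn. (11).

If $\mu\le2N\tau$, then $\nu=\mu$, and Eqn. (2) gives $EH_T=\nu h$. By Eqn. (13) and Cauchy–Schwarz, $E[\|H_T\|;T>\tau]\le C\nu^{3/2}\sqrt p$. This proves Eqn. (12) in this case.

If $\mu>2N\tau$, Lemma 1(b) gives $p\ge c$. Both $E\Delta$ and $\gamma\nu h$ have norm at most $C\gamma\nu^{3/2}$, so Eqn. (12) holds again. ■

### A.3 Proof of Proposition 1

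Choose a smooth $\chi:[0,1]\to[1,2]$ that equals $2$ on $[0,\delta]$ and $1$ on $[2\delta,1]$. For a small constant $\xi>0$, put
$$\psi_m=\chi(\pi_{i_m^*}(\theta_m)),\qquad X_m=\psi_me^{\xi n_m}.$$
Then
$$e^{-\xi n_m}E_mX_{m+1}\le E_m\psi_{m+1}+2(e^\xi-1)p_m.\tag{14}$$
Let $m<\zeta_B$. We distinguish two cases.

Suppose the anchor has stationary probability at most $\delta$. Let $G$ be the conditional probability of a break whose new anchor has stationary probability at least $2\delta$. Then $\psi_m=2$ and $E_m\psi_{m+1}\le2-G$. Lemma 1(c) gives $p_m\le C\rho^{\tau_m}+CG$. For small $\xi$, the right side of Eqn. (14) is therefore at most $\psi_m+C\rho^{\tau_m}$.

Otherwise $\nu_m\le1/\delta$. After increasing $\rho<1$ if necessary, Lemma 1(a) gives $\sqrt{p_m}\le C\rho^{\tau_m}$. Changing the anchor changes $\psi$ by at most one. Taylor's theorem for $\chi\circ\pi_{i_m^*}$ and Lemma 2 then give
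$$E_m\psi_{m+1}\le\psi_m+p_m+C\|E_m\Delta_m\|+CE_m\|\Delta_m\|^2\le\psi_m+C(\gamma_mW_m+\gamma_m^2+\rho^{\tau_m}).$$

With or without the cap, $\rho^{\tau_m}\le\rho^{n_m}+\rho^{\lfloor\log^2(m+1)\rfloor}$. Decrease $\xi$ so that $\rho e^\xi\le1$. In both cases we obtain
$$E_mX_{m+1}\le(1+a_m)X_m+C,\qquad a_m=C\big(\gamma_mW_m+\gamma_m^2+\rho^{\lfloor\log^2(m+1)\rfloor}\big).$$
Thus $Y_m=X_m\exp(-\sum_{k<m}a_k)\mathbf 1_{\{m\le\zeta_B\}}$ satisfies $EY_m\le2+Cm$. Set
$$\Xi=\log\Big(1+\sum_m(m+1)^{-3}Y_m\Big).$$
Then $Ee^\Xi\le C$, and $\xi n_m\le\Xi+3\log(m+1)+\sum_{k<m}a_k$ for $m\le\zeta_B$. The last two terms in the definition of $a_k$ are summable, which proves Eqn. (4). ■

### A.4 Proof of Proposition 2

By Eqn. (10), we can choose a constant $\kappa$ such that $2\kappa\eta\ge1+\|u_m\|^2$ always. Let $f$ be smooth and compactly supported, with $f(x)=e^{\kappa x}$ on $[-B,B]$. Define
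$$V(\theta,\tilde\lambda)=f(\tilde\lambda)+f'(\tilde\lambda)\big(\lambda(\theta)-\tilde\lambda\big).$$
This function and its first two derivatives are bounded, and $\nabla V=(f'\nabla\lambda,\ f''d)$. When $|\tilde\lambda_m|\le B$, we therefore have $\|\nabla V(r_m)\|\le CW_m$ and
$$\nabla V(r_m)\cdot h_m=\kappa e^{\kappa\tilde\lambda_m}\big(\|\nabla\lambda\|^2+d_m\,u_m\cdot\nabla\lambda+\kappa\eta d_m^2\big)\ge cW_m^2.$$

Eqn. (11) gives $E_m\|\Delta_m\|\le C\gamma_m\nu_m^{3/2}$. Since $V$ is Lipschitz and $W_m\le C$, Eqn. (5) holds with $\gamma_m\nu_m^{3/2}$ in place of $e_m$.

If $\gamma_m\nu_m^2\le\epsilon_0$, Taylor's theorem and Lemma 2 bound the left side of Eqn. (5) from below by
$$(c-C\epsilon_0)\gamma_m\nu_mW_m^2-C\gamma_m\nu_m^{3/2}\sqrt{p_m}\,W_m-C\gamma_m^2\nu_m^2.$$
Choose $\epsilon_0$ small and apply Young's inequality to the middle term. This gives Eqn. (5) with $\gamma_m\nu_m^2(\gamma_m+p_m)$ in place of $e_m$, and so Eqn. (5) holds as stated.

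Whichever expression defines $e_m$, Lemma 2 also gives
$$\|E_m\Delta_m\|\le C(\gamma_m\nu_m+e_m),\qquad E_m\|\Delta_m\|^2\le C(\gamma_m\nu_mW_m^2+e_m+e_m^2).$$
Stop all processes at $\zeta_B$, and work on $\{\zeta_B=\infty,\ \sum e_m<\infty\}$. Applying (M1) to $\sup V-V(r_m)$ shows that $V(r_m)$ converges and that $\sum\gamma_m\nu_mW_m^2<\infty$. In particular, $\liminf W_m=0$. By (M2), the series $\sum(\Delta_m-E_m\Delta_m)$ converges.

We finish with the usual crossing argument (cf. [3]). Suppose $W_m>2\varepsilon$ infinitely often. For each such $m$, let $m'$ be the first later index with $W_{m'}\le\varepsilon$. Then
$$\|r_{m'}-r_m\|\le C\varepsilon^{-2}\sum_{k\ge m}\gamma_k\nu_kW_k^2+C\sum_{k\ge m}e_k+o(1)\longrightarrow0.$$
This is impossible, because $W_m$ is a Lipschitz function of $r_m$. Hence $W_m\to0$.

Since $V(r_m)=e^{\kappa\tilde\lambda_m}(1+\kappa d_m)$ converges and $d_m\to0$, the sequences $\tilde\lambda_m$ and $\lambda(\theta_m)$ have a common limit. Finally, $E_m\hat T_m\le\nu_m$, so (M3) gives Eqn. (3). ■

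## B Failure below the Exponent 2/3

This appendix proves Theorem 2. The parameter $\theta=(x,y)$ travels through an infinite sequence of blocks in the $x$ direction. Each block first forces many broken cycles and then leaves the algorithm with a rare anchor. The resulting noise drives $x$ *down* a shallow slope of $\lambda$, after which it climbs a steep one. Extracting directed motion from unequal noise levels is the idea of Feynman's ratchet [7]. Letters defined in this appendix are local to it.

### B.1 A Ratchet

**Lemma 3** *There are smooth functions $U,\Psi$ on $\mathbb R^2$ and a constant $D_0>0$ with the following properties. Both $U$ and $\Psi-u$ have period $3$ in $u$ and period $2\pi$ in $v$. We have $U(u,v)=u$ for $|u|\le1/4$, and*
$$U_u\Psi_u+D\Psi_{vv}\ge D/32\qquad(0\le D\le D_0).\tag{15}$$

**Proof:** For $j\in\mathbb Z$, let $u_j=j+\frac12$, $\kappa_j(v)=\cos(v-2\pi j/3)$, and $\psi_j=j-\kappa_j/4$. Note that $\psi_{j+1}-\psi_j\ge1/2$. Put
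$$R_j=\{(u,v):|u-u_j|\le\tfrac14,\ \kappa_j(v)\ge\tfrac14\}.$$
Choose smooth functions as follows.

- $f_1$ is $0$ up to $1/4$, is $1$ from $3/4$ on, and has positive derivative in between.
- $f_2$ is supported in $(-\frac12,\frac12)$, and $f_2(t)=t$ for $|t|\le1/3$.
- $f_3$ is positive on $(-\infty,\frac14)$ and zero elsewhere.
- $f_4$ is supported in $(-\frac14,\frac14)$ and has integral one.

For $u\in[u_j,u_{j+1}]$, set $\Psi^0=\psi_j+f_1(u-u_j)(\psi_{j+1}-\psi_j)$. Define
$$\Psi=\Psi^0+\varepsilon'\sum_jf_2(u-u_j)f_3(\kappa_j(v)).$$
The derivative $\Psi^0_u$ is bounded away from zero at distance at least $1/3$ from all the $u_j$. Hence, for small $\varepsilon'>0$, $\Psi_u$ is positive off $\bigcup R_j$ and zero on it. On $R_j$ we have $\Psi_{vv}=\kappa_j/4\ge1/16$.

The three arcs $\{\kappa_j>1/4\}$ cover the circle. Let $\phi_j$, indexed modulo 3, be a smooth partition of unity subordinate to them. Define $U$ by
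$$U(0,v)=0,\qquad U_u=1-3\sum_{j\in\mathbb Z}f_4(u-u_j)\phi_j(v).$$
The integral of $U_u$ over a period vanishes, so $U$ is periodic. Since $U_u=1$ off $\bigcup R_j$, we have $U=u$ for $|u|\le1/4$, and $U_u\Psi_u=\Psi_u\ge0$ everywhere.

Eqn. (15) follows wherever $\Psi_{vv}>1/32$. On the remaining set, $\Psi_u$ is bounded away from zero by periodicity and compactness. Eqn. (15) therefore holds there for small $D$. ■

### B.2 The Model

The states are $0$ and the six pairs $(k,z)\in\{0,1,2\}\times\{-1,1\}$. Every row of $P(x,y)$ is the distribution
$$\pi_0=\frac1{1+e^{h(x)}},\qquad\pi_{(k,z)}=\frac{(1-\pi_0)q_k(y)}2,\qquad q_k(y)=\frac{2+\cos(y+2\pi k/3)}6.$$
The rewards are $g_0=\lambda(x,y)$ and $g_{(k,z)}=\lambda(x,y)+z\sigma(x)$, so the average reward is indeed $\lambda$. The $x$ components of the $L_{ij}$ have absolute value at most $|h'|$.

Put $q=\alpha/(1-\alpha)\in(1,2)$ and $\varepsilon=(2-q)/10$. A block has a large integer parameter $n$, which determines
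$$s=\frac1{n\log^4n},\qquad M=\frac n{\log^2n},\qquad w^2=n^{1-2q+\varepsilon},\qquad\ell=n^{-\varepsilon}w,\qquad\vartheta=n^{-2\varepsilon}.$$

A block consists of the five consecutive pieces below, joined smoothly. Outside piece 4, $\lambda$ depends only on $x$, and we call $\lambda'$ the slope. Each change of slope is monotone. The function $h$ varies only in piece 2. The function $\sigma$ takes values in $[0,1]$ and varies only where stated, with $|\sigma'|\le1/2$.

1. **(Settling)** Here $\sigma=0$. The slope equals $1$ on the first quarter of a unit interval and falls to $s$ by its end. It stays at $s$ for a second unit interval.
2. **(Breaking cycles)** The slope is $s$, and $|h'|\le1/\log n$. The function $h$ passes through $2n$ plateaus of unit length, at heights alternately $\log^2n$ and $-\log^2n$. From the last plateau, which is negative, it rises monotonically to $\log(M-1)$. The total length is $O(n\log^3n)$, which is at most $1/s$.
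3. **(Noise on)** The slope rises to $1$ over length 1. It stays there for length 3 while $\sigma$ rises to $1$. It then falls to $\ell(1-\vartheta)$ over length 1. Call the endpoint $x_*$ and the value of $\lambda$ there $\lambda_*$.
4. **(Ratchet)** With $u=(x-x_*)/\ell\in[0,R]$ and $v=y/w$, set
$$\lambda=\lambda_*+\ell^2\big(U(u,v)-\vartheta u\big).$$
Here $R$ is the least positive multiple of 3 with $\ell^2\vartheta R\ge\lambda_*$.
5. **(Noise off)** The slope rises to $1$ over length 1. It stays there for length 3 while $\sigma$ returns to $0$.

The first block starts at $x=0$ with $h=\lambda=0$, and the functions are extended smoothly to $x<0$ so as to be constant for $x\le-1$. Start the algorithm at $\theta_0=0$ and $\tilde\lambda_0=0$, with any anchor.

Each ratchet ends with $\lambda\in(-1,0]$, so $\lambda_*\in[2,12]$ in every block. Since $\ell\le w\le1$, Assumptions 2 and 3 hold with bounds independent of the block parameters. The stochastic matrices with identical rows form a compact set of unichain matrices. Hence Assumption 1 holds, and the constants in Propositions 1 and 2 are independent of the block parameters and of $b\ge1$.

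Write $\Gamma_m=\sum_{k<m}\gamma_k$. Let $\beta_m=\gamma_m\hat T_m$ for a complete cycle and $\beta_m=0$ for a broken one. Choose a constant $\xi_0$, independent of the blocks and of $b$, such that $\mathcal G=\{\Xi\le\xi_0\}$ has probability at least $0.95$.

Because $\alpha>1/2$, the quantity $\sup_m\gamma_m(\xi_0+\log(m+2)+\Gamma_m)$ tends to zero as $b\to\infty$. Fix $b$ so large that, on $\mathcal G$, Eqn. (4) gives $\gamma_m\tau_m\le\min\{1/10,1/\eta\}$ for $m\le\zeta_B$. On $\mathcal G$, all updates are then convex and $\zeta_B=\infty$.

Eqn. (4) also shows that, on $\mathcal G$, at least half of the first $m$ cycles are complete once $m$ exceeds a deterministic constant. Allowing constants to depend on $b$ from now on, we obtain on $\mathcal G$
$$\Gamma_m\le Cm^{1-\alpha}\le C'\Big(1+\sum_{k<m}\beta_k\Big).\tag{16}$$

### B.3 Proof of Theorem 2

Say that the run *arrives* at a block if some iterate reaches or passes its left endpoint, and the first such iterate lies within $1/4$ of that endpoint. At an arrival, $\|\nabla\lambda\|=1$.

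**Lemma 4** *Fix the earlier blocks and an integer $J$. Consider the event that $\mathcal G$ occurs and the run arrives at the current block by iteration $J$, but never arrives at the next block. Its probability tends to zero as the current block's parameter $n$ tends to infinity, uniformly over the later blocks.*

The theorem follows from this lemma. The law of the arrival time at block $j$ depends only on the earlier blocks. Choose $J$ so that a finite arrival time greater than $J$ has probability at most $2^{-j}/40$. Then choose $n$ so that the probability in Lemma 4 is at most $2^{-j}/40$. Doing this for $j=1,2,\dots$ defines the model. With probability at least $0.9$, the event $\mathcal G$ occurs and the run arrives at every block.

**Proof of Lemma 4:** Implied constants may depend on $J$ and the earlier blocks, but not on $n$ or the later blocks. In Steps 1 and 2, assume that $\mathcal G$ occurs and that the run arrives by iteration $J$.

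*Step 1: reaching the ratchet.* In pieces 1, 3 and 5 we have $h'=0$. The increment $\Delta x_m=x_{m+1}-x_m$ therefore satisfies
$$\tfrac12\beta_m\lambda'(x_m)\le\Delta x_m\le\tfrac32\beta_m\lambda'(x_m),\tag{17}$$
and $\Delta x_m=\beta_m\lambda'(x_m)$ in piece 1. By Eqn. (16), the run crosses piece 1, and $\Gamma_m=O(1/s)$ when it leaves.

While successive iterates lie in the region of slope $s$,
$$d_{m+1}=(1-\eta\beta_m)d_m+s\Delta x_m.\tag{18}$$
Crossing the second interval of piece 1 requires $\sum\beta_m\ge0.9/s$. On entry to piece 2, we therefore have
$$|d_m|\le s^2/\eta+Ce^{-0.9\eta/s}\le2s^2/\eta.$$

We claim that, throughout piece 2,
$$|d_m|\le2s^2/\eta,\qquad\tau_m\le C_1/s,\qquad\tfrac12s\beta_m\le\Delta x_m\le2s\beta_m.\tag{19}$$
Assume these bounds at the earlier iterates in the piece. Eqn. (18) gives the first bound at $m$.

The piece has length at most $1/s$, so $\sum_{k<m}\beta_k=O(s^{-2})$. Eqn. (16) gives $\Gamma_m=O(s^{-2})$ and $\log m=O(\log n)$. Since $W_k\le2s$ in piece 2, we have $\sum_{k<m}\gamma_kW_k=O(1/s)$. Eqn. (4) now gives the second bound. Its constant $C_1$ was obtained without using that bound at earlier iterates.

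Finally, Eqn. (1) gives
$$|\Delta x_m-s\beta_m|\le\beta_m|d_m|\tau_m/\log n\le s\beta_m/2$$
for large $n$. This completes the induction.

The slope in piece 3 is at least $n^{-2}$. By Eqns. (16), (17) and (19), the run enters piece 4 at an iteration $m_*$ with $m_*^{1-\alpha}=O(s^{-2})$. In particular, $2m_*<n^7$ for large $n$.

*Step 2: the anchor and threshold on entry.* Within a cycle, the states after time zero are independent with law $\pi$. A union bound shows that, outside an event of probability $o(1)$, the following hold for all $m\le n^7$.

- No cycle simulated on a plateau of this block moves to a state of stationary probability at most $e^{-\log^2n}$.
- We have $\hat T_m<\mu_{i_m^*}(\theta_m)\log^2n$.

Indeed, the respective failure probabilities for one cycle are at most $7(\tau_0+n^7)e^{-\log^2n}$ and $e^{1-\log^2n}$. Assume both properties.

By Eqn. (19), the complete cycles simulated on each plateau have $\sum\beta_m\ge1/(4s)$. A complete cycle ends at its anchor. Hence the anchors of these cycles are nonzero on positive plateaus and equal to $0$ on negative ones. At least $2n-1$ cycles are therefore broken.

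These anchors have stationary probability at least $1/13$, so the cycles have length at most $13\log^2n$. Consequently
$$\Gamma_{m_*}\ge\frac{2n}{52s\log^2n}\ge n^2.$$

After a complete cycle on the last plateau, the anchor is $0$ and $\tau\ge n$. In the rest of the block $\mu_0\le M$, so the second property above excludes further breaks there up to iteration $n^7$. Since $1/(1-\alpha)=1+q$, we have shown that
$$m_*=n^{2+2q+o(1)},\qquad i^*_{m_*}=0,\qquad n\le\tau_{m_*}\le C_1/s,\qquad|\tilde\lambda_{m_*}|\le B,\tag{20}$$
with deterministic bounds on the $o(1)$ term.

*Step 3: crossing the ratchet.* In this step we condition only on a history up to $m_*$ that satisfies Eqn. (20). Stop at the first exit from piece 4, the first break, or iteration $2m_*$.

Before stopping, $\gamma=\gamma_m=n^{-2q+o(1)}$. Put $\omega=\gamma M=n^{1-2q+o(1)}$. Since $\gamma\tau^2=o(1)$, the updates are convex and $|\tilde\lambda|\le B$.

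For a complete cycle of length $T$, let $z_k$ be the sign of its $k$th state, and let $Z_k$ now denote the $y$ component of the martingale in Eqn. (1). Put
$$Q_1=\sum_{k=1}^{T-1}z_kZ_k,\qquad Q_2=\sum_{k=1}^{T-1}Z_k.$$
On a broken cycle set $T=Q_1=Q_2=0$. Since $h'=\sigma'=0$ and $\ell^2/w^2=\vartheta$, the update is exactly $(\Delta u,\Delta v)=X_0+(0,X_1+X_2)$, where
$$X_0=\gamma T(U_u-\vartheta,\ \vartheta U_v),\qquad X_1=\gamma Q_1/w,\qquad X_2=\gamma dQ_2/w.$$

Given $T$, the signs are independent and symmetric, and they are independent of the increments of $Z$. Those increments are independent, bounded and centered, with variance $I(y)=\sum_k(q_k')^2/q_k\ge1/12$. Thus $Q_1$ and $Q_2$ are centered, and
$$E[Q_1^2\mid T]=\tfrac12I(y)T(T-1),\qquad E[Q_1^4\mid T]\le CT^4,\qquad E[Q_2^2\mid T]\le CT^3.$$

The untruncated return time is geometric with mean $M$, and $\tau/M\to\infty$. It follows that $E_mT\asymp M$ and
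$$A:=E_mX_1^2\asymp\omega^2/w^2=\omega n^{-\varepsilon+o(1)}.$$
We also obtain
$$E_m|X_1|^3=O(A^{3/2})=o(A),\qquad E_m\|X_0\|^2=O(\omega^2)=o(A),\qquad\omega\vartheta=o(A),$$
$$w^2E_mX_2^2\le C\gamma M^2\omega d^2=o(1)\,\omega d^2.$$

Expand $\Psi$ to second order in $X_1$ and to first order in the other increments:
$$\begin{aligned}\Delta\Psi\ge{}&\nabla\Psi\cdot X_0+\Psi_v(X_1+X_2)+\tfrac12\Psi_{vv}X_1^2\\&-C\big(|X_1|^3+|X_1|(\|X_0\|+|X_2|)+\|X_0\|^2+X_2^2\big).\end{aligned}$$
Apply Eqn. (15) with $D=A/(2\gamma E_mT)=o(1)$. The first line on the right has conditional mean at least $A/64-o(A)$. Cauchy–Schwarz gives $E_m[|X_1|\|X_0\|]=o(A)$, and Young's inequality gives $C|X_1X_2|\le X_1^2/200+C'X_2^2$. Hence, for a constant $c_1>0$,
$$w^2E_m\Delta\Psi\ge c_1\omega^2-o(1)\,\omega d^2.\tag{21}$$

The Lyapunov function $V$ absorbs the last term. Here $\nu_m=M$, $\gamma M^2=o(1)$, and $p_m\le e^{-\log^2n}\le\gamma$. Thus $e_m\le2\omega^2$, and Eqn. (5) gives
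$$E_m\Delta V\ge c\omega d^2-C\omega^2.$$
Let $\Phi=w^2\Psi+c_2V$ for a small constant $c_2>0$. Combining the last inequality with Eqn. (21), we have for large $n$
$$E_m\Delta\Phi\ge\tfrac12c_1\omega^2=n^{2-4q+o(1)}.$$

The run cannot exit piece 4 to the left, because $|\Delta u|=o(1)$ and $\Delta u\ge0$ when $0\le u\le1/4$. Up to and including the stopping time, we therefore have
$$|\Phi|\le C(1+w^2R)=O(n^{4\varepsilon}).$$
Optional stopping bounds the expected number of iterations before stopping by $n^{4q-2+4\varepsilon+o(1)}$. By Eqn. (20) and Markov's inequality, the probability of continuing until $2m_*$ is at most
$$n^{2q-4+4\varepsilon+o(1)}=n^{-16\varepsilon+o(1)}\longrightarrow0.$$
This is where $q<2$, equivalently $\alpha<2/3$, is essential.

Step 2 excludes a break outside an event of probability $o(1)$. Apart from these exceptional events, the run exits into piece 5. On $\mathcal G$, Eqns. (16) and (17) carry it across that piece with overshoot at most $0.15$. It therefore arrives at the next block. ■
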